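# Inconsistency, Memory, and Generalization Gap under Sampling with Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The *inconsistency* of a training procedure (the discrepancy between the outputs of two runs on the same training set) can be measured without labels. Johnson and Zhang bounded the generalization gap using inconsistency together with *instability*, which involves several training sets. They also observed that inconsistency alone often predicts the gap about as well. We determine how far instability can be removed for procedures that sample with replacement for $T$ epochs and store $M$ bits. With a bounded Lipschitz loss, $n$ examples and inconsistency at most $\delta$, the worst-case expected gap is

$$\min\Big\{\sqrt{M/n},\ \sqrt{\delta TM/n}+TM/n\Big\}$$

up to a factor $\mathrm{polylog}(n/\delta)$, provided that $\mathrm{polylog}(n/\delta)\le M\le n$. Thus low inconsistency improves the worst-case guarantee until about $\sqrt{n/M}$ epochs, and no longer. The main step is a purpose-built procedure that fits random labels on about $\min\{T^2M,n\}$ examples and yet returns the same model in almost every run.

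## 1 Introduction

Since training is stochastic, two runs on the same data usually produce different models. Johnson and Zhang [8] connected this variation to the *generalization gap* (test loss minus training loss). Their bound involves the *inconsistency* of outputs across runs, the *instability* of the average output across training sets, and the mutual information between the model and the data. Inconsistency is the only one of the three that is defined by rerunning training on one training set. In their experiments it was nearly as predictive as its sum with instability, as long as the final randomness of training was low. They went on to reduce it during training, and [9] does the same with a local variant.

This paper asks what inconsistency guarantees by itself. Some restriction is needed, because a deterministic procedure is perfectly consistent however much it overfits. We consider procedures that see the training set through random draws with replacement and have limited memory. Such a procedure cannot simply choose to be deterministic: it has to spend epochs or memory to remove the sampling noise from its output.

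We find that, for these procedures, a large gap forces inconsistency if training is short. One might expect this to last for about $n/M$ epochs, the time needed to recover the training set in pieces that fit in memory. In fact it ends after about $\sqrt{n/M}$ epochs, and it ends abruptly. The results are the following.

- For bounded Lipschitz losses and sampling with replacement, we prove a generalization bound in which inconsistency appears without instability. The update rule is arbitrary.
- We construct examples that match the bound up to logarithmic factors, for every number of epochs, every positive level of inconsistency, and every memory size from polylogarithmic to $n$.
- We obtain a threshold. Up to logarithmic factors, a procedure whose gap is near the maximum $\sqrt{M/n}$ must have inconsistency at least $1/T$ before $\sqrt{n/M}$ epochs. After that point its inconsistency can be any inverse power of $n$.

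## 2 Theory

**Notation** We follow [8]. Model $\theta$ outputs a probability vector $f(\theta,x)$. The training set $Z_n=((X_i,Y_i))_{i\le n}$ is iid with $n\ge2$, and $(X,Y)$ is an independent test example. The loss $\phi(f,y)\in[0,1]$ satisfies $|\phi(f,y)-\phi(f',y)|\le\frac\gamma2\|f-f'\|_1$. Let $\Theta,\Theta'$ be the results of two independent runs of procedure $P$ on the same $Z_n$. The gap and the inconsistency are

$$g_P=\mathbb E\Big[\phi(f(\Theta,X),Y)-\frac1n\sum_{i=1}^n\phi(f(\Theta,X_i),Y_i)\Big],\qquad \mathcal C_P=\mathbb E\,\mathrm{KL}\big(f(\Theta,X)\,\|\,f(\Theta',X)\big).$$

The instability $\mathcal S_P$ is the expected KL divergence at $X$ between the run-averaged outputs for two independent training sets. Let $\mathcal I_P=I(\Theta;Z_n)$, in nats, and $\psi(\lambda)=(e^\lambda-\lambda-1)/\lambda^2$. Theorem 2.1 of [8] states that

$$g_P\le\inf_{\lambda>0}\Big[\gamma^2\psi(\lambda)\lambda(\mathcal C_P+\mathcal S_P)+\frac{\mathcal I_P}{\lambda n}\Big].\tag{1}$$

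**Epochs and memory** A *$T$-epoch procedure* starts from a constant state $W_0$ and a seed $R$ independent of the data. In epoch $t$ it draws a fresh, uniformly random index vector $J_t\in[n]^n$. It then computes $W_t$ by an arbitrary, possibly randomized, rule from $t$, $R$, $W_{t-1}$, $J_t$ and the examples indexed by $J_t$. The model $\Theta$ is a function of $(R,W_T)$. All spaces are standard Borel.

We call $P$ a *$(T,M)$-procedure* if every $W_t$ lies in $\{0,1\}^M$. This covers finite-precision SGD, iterate averaging, ensembles and co-distillation when their mini-batches are drawn with replacement. The seed and the workspace used within an epoch are not charged.

The information that the states retain about the draws is

$$\mathcal K_P=\sum_{t=1}^T I(W_t;J_t\mid W_{t-1},R,Z_n).$$

Like $\mathcal C_P$, it concerns only the randomness of training on a given training set.

**Theorem 2.1.** *For every data distribution, every loss as above and every $T$-epoch procedure,*

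$$|g_P|\le16\gamma\sqrt{\frac{\mathcal C_P\mathcal K_P}{n}}+\frac{256\,\mathcal K_P}{n}.$$

*In particular, every $(T,M)$-procedure satisfies*

$$|g_P|\le14\gamma\sqrt{\frac{\mathcal C_PTM}{n}}+\frac{178\,TM}{n}.\tag{2}$$

A $(T,M)$-procedure has $\mathcal I_P\le M\ln2$. The bound $|g_P|\le\sqrt{\mathcal I_P/(2n)}$ of [16] therefore gives $|g_P|\le\sqrt{M/n}$, with no use of inconsistency. Our main result says that the smaller of this bound and (2) is optimal up to logarithmic factors.

Let $G(n,T,M,\delta)$ be the supremum of $g_P$ over all data distributions, models, losses with $\gamma=1$, and $(T,M)$-procedures with $\mathcal C_P\le\delta$. Throughout, $\delta\in(0,1]$ and

$$\Lambda=\lceil\log_2(n/\delta)\rceil .$$

**Theorem 2.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $T\ge1$ and $c_1\Lambda^4\le M\le n$,*

$$c_2\Lambda^{-7}B\le G(n,T,M,\delta)\le178B,\qquad B=\min\Big\{\sqrt{\frac Mn},\ \sqrt{\frac{\delta TM}{n}}+\frac{TM}{n}\Big\}.$$

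Both terms of (2) are therefore needed. The first says that replacing $\mathcal C_P+\mathcal S_P$ by $\mathcal C_P$ costs a factor equal to the number of epochs. The second remains even when $\delta$ is an inverse power of $n$, and it produces the following threshold.

**Corollary 2.3.** *Let $\gamma=1$.*

*(a) Let $\rho>0$. If a $(T,M)$-procedure has $g_P\ge\rho\sqrt{M/n}$ and $T\le\frac{\rho}{356}\sqrt{n/M}$, then $\mathcal C_P\ge\rho^2/(784T)$.*

*(b) There are absolute constants $c_3,c_4>0$ with the following property. If $c_1\Lambda^4\le M\le n$ and $T\ge c_3\Lambda^5\sqrt{n/M}$, then some $(T,M)$-procedure, on some learning problem, has $g_P\ge c_4\Lambda^{-2}\sqrt{M/n}$ and $\mathcal C_P\le\delta$.*

Part (a) applies to any method of encouraging consistency within this model. In its range of $T$, pushing inconsistency below the stated level necessarily pushes the gap below $\rho\sqrt{M/n}$.

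**Relation to *stability*** Hellinger stability [10, 2] and information accumulated along the trajectory [12] have been used to bound the gap of Langevin-type algorithms. Those analyses rely on noise injected into the updates. Theorem 2.1 needs only the sampling noise, and it gains the factor $\sqrt{\mathcal C_P}$. Soloff, Barber and Willett [15] showed that resampling stabilizes the averaged predictions of any algorithm with bounded outputs. We use their device of conditioning on the event that an example is not drawn. For a bag of $Tn$ draws their bound grows like $e^T$, whereas limited memory makes ours linear in $T$.

**Relation to the *random-query model*** Our model is a learning version of the random-query model of Raz and Zhan [13]. The closest predecessor of our upper bound is due to Dinur [3]. He showed that, to compute a Boolean function with bounded error, the number of draws times the memory must be $\tilde\Omega(n)$ times the total influence. Lemma A.2 is an analogue for arbitrary randomized outputs, valid on each training set.

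Dinur also proved a quadratic lower bound for exact majority, although its influence is only of order $\sqrt n$. This suggests that taking majorities of labels will not match (2). Our example instead computes a specially designed approximation of the label sum.

## 3 Constructive study

All the examples use labels $Y\in\{\pm1\}$ that are uniform and independent of $X$. The model and the loss are

$$f(\theta,x)[y]=\frac{1+y\,a(\theta,x)}2,\qquad |a|\le\frac12,\qquad \phi(f,y)=1-f[y].$$

Then $\gamma=1$ and the test loss is always $1/2$. Bounding KL by the $\chi^2$-divergence, we have

$$g_P=\frac1{2n}\,\mathbb E\sum_iY_i\,a(\Theta,X_i),\qquad \mathrm{KL}(f\|f')\le\frac43(a-a')^2\le\frac43.\tag{3}$$

We call an input value a *cell*. The *label sum* of cell $x$ is $s_x=\sum_{i:X_i=x}Y_i$. A counter that adds up the labels drawn in cell $x$ during $\tau$ epochs estimates $\tau s_x$ without bias.

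The procedures below obey a stricter memory rule than Theorem 2.1 requires. Given the step number, they keep at most $M$ bits between any two consecutive draws. They use neither a seed nor the indices of the draws.

### 3.1 On the term $\sqrt{\delta TM/n}$: averaging

The first term is attained by outputting a scaled estimate of each label sum. We also record what plain memorization achieves, which settles the second term when $T$ is polylogarithmic.

**Proposition 3.1.** *Let $\Lambda+3\le M\le n$ and $d=\lfloor M/(\Lambda+3)\rfloor$. On suitable input distributions:*

*(a) for every $T\ge1$, some $(T,M)$-procedure has $\mathcal C_P\le\delta$ and $g_P\ge\frac1{66}\min\{1,\sqrt{\delta T}\}\sqrt{d/n}$;*

*(b) some $(1,M)$-procedure has $\mathcal C_P\le\delta$ and $g_P\ge d/(8n)$.*

### 3.2 On the term $TM/n$: consistent overfitting

Ignore logarithms for the moment. In $T$ epochs, one counter finds the exact label sum of a cell with about $T$ examples. Outputting the signs of $M$ such sums is consistent, but it gives a gap of only $M\sqrt T/n$. To reach $MT/n$, each output bit has to summarize about $T^2$ examples. The next theorem achieves this, with $4^L$ in the role of $T$.

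**Theorem 3.2.** *Let $d\ge1$ and $L\ge0$ be integers with $2^{18}\Lambda\,16^Ld\le n$. There is an input distribution and a procedure that uses at most $2^{25}\Lambda^34^L$ epochs and $O(\Lambda^4d)$ bits, outputs a $d$-bit model, and satisfies*

$$\mathcal C_P\le\delta,\qquad g_P\ge\frac{16\sqrt\Lambda\;4^Ld}{n}.$$

**Data** Set

$$\Delta=2^{L+7},\qquad m=16\Delta^2\Lambda,\qquad V=4^Lm .$$

The assumption says that $dV\le n$, and it implies $L+1\le\Lambda$. There are $d$ groups of $4^L$ cells, and each cell has probability $m/n$. The remaining probability goes to a dummy input. A model is a vector $\theta\in\{\pm1\}^d$, with $a=\theta_k/2$ on group $k$ and $a=0$ on the dummy input.

**Target model** Identify the cells of each group with the leaves of a complete 4-ary tree of height $L$ with root $o$. Give every leaf $b$ an offset $\xi_b\in\{0,\dots,\Delta-1\}$ and every internal node $v$ an offset $\xi_v\in\{0,1\}$. For an integer vector $s$ indexed by the leaves, define

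$$u_b(s)=\Big\lfloor\frac{s_b+\xi_b}{\Delta}\Big\rfloor,\qquad u_v(s)=\Big\lfloor\frac{\xi_v+\sum_{v'\text{ child of }v}u_{v'}(s)}2\Big\rfloor.\tag{4}$$

The target $\theta^*_k$ is the sign of $u_o$ evaluated at the label sums of group $k$, with $\mathrm{sign}(0)=1$. All groups share the same offsets. We analyze independent uniform offsets and then fix one choice, independently of the data. The target is then a deterministic function of the training set.

Randomly shifted rounding is a familiar way to make estimates reproducible [14, 5], and unbiased rounding along a tree appears in [6]. The additional property we need is that (4) can be evaluated *exactly* while most of its inputs are known only roughly.

**Training procedure** A *residual* for node $v$ is the subtree rooted at $v$ with some of its subtrees, possibly the whole, replaced by integers. Set

$$r_j=2^{L-j}-1,\qquad \tau_j=2^{25}\Lambda^24^j.$$

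The following recursion uses the usual merge-and-reduce schedule [11]. It runs in all $d$ groups simultaneously, on the same draws.

> **Algorithm 1:** Reduce$(v)$, for a node $v$ of height $j$.
>
> 1. If $v$ is a leaf, start with the residual consisting of that leaf. Otherwise, call Reduce on the four children in turn and attach their residuals to $v$.
> 2. For $\tau_j$ epochs, keep a counter for every remaining leaf $b$ of this residual. Let $\hat s_b$ be an integer nearest to the counter divided by $\tau_j$.
> 3. Evaluate the residual by (4) twice, with inputs $\hat s_b-r_j$ and with inputs $\hat s_b+r_j$. Replace each maximal subtree whose root receives the same value twice by that value.
> 4. If more than $5\Lambda$ leaves remain in some group, stop training and output $(1,\dots,1)$. Otherwise, return the residuals.

Since $r_L=0$, the call Reduce$(o)$ returns one integer per group unless it stops early. The procedure outputs the signs of these integers.

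Intuitively, at height $j$ a leaf is too close to a rounding threshold with probability about $2^{-j}$. That doubt survives $j$ halvings with probability about $2^{-j}$. Hence only a few of the $4^j$ leaves still matter, and Lemma C.2 makes this precise. Each height then costs about $4^{L-j}\cdot4^j=4^L$ epochs, although a group holds about $16^L$ examples.

### 3.3 On the roles of instability and sampling

**Instability** The bound (1) is tight up to a constant on the example of Theorem 3.2. There $\mathcal I_P\le d\ln2$, and (3) gives $\mathcal C_P+\mathcal S_P\le\frac83dV/n$. Taking $\lambda=V^{-1/2}$ shows that the right side of (1) is at most $4d\sqrt V/n\le128\,g_P$. So instability correctly accounts for a gap that inconsistency can miss entirely.

**Reshuffling** Sampling with replacement is essential to (2). Let $X$ be uniform on $d\le n$ cells. One reshuffled epoch computes all label sums exactly with $O(d\log n)$ bits. Setting $a=\mathrm{sign}(s_x)/2$ gives $\mathcal C_P=0$ and, by the moment bound (6) below, $g_P\ge\frac18\sqrt{d/n}$.

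## 4 Limitations and discussion

The bound (2) is informative only when $TM\ll n$, which excludes overparameterized networks. Theorem 2.2 shows that no bound in terms of $n$, $T$, $M$ and $\mathcal C_P$ avoids this restriction. An explanation of the experiments in [8] must therefore use further properties of the training method or the data. A small value of $\mathcal K_P$ would be one such property, but we have not estimated it for deep networks.

Our examples are worst-case constructions with random labels, and we do not claim that SGD behaves like Algorithm 1. The $O(4^L)$ offsets are part of the program and are not charged to memory. The upper bound allows the same freedom.

The results concern the expected gap, and the upper bound requires a bounded Lipschitz loss. We have not optimized the constants or the power of $\Lambda$. The two sides of Theorem 2.2 can be far apart when $\delta$ is exponentially small in a power of $n$.

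## 5 Conclusion

For memory-bounded training with replacement and bounded Lipschitz losses, we determined the worst-case generalization gap at a given inconsistency, up to logarithmic factors. Instability can be removed from the analysis at the cost of a factor $T$ on the inconsistency and an additive term $TM/n$. Both costs are necessary. After about $\sqrt{n/M}$ epochs, a procedure can overfit nearly as much as its memory allows while almost all of its runs agree.

# Appendix

The standard inequalities used below (Hoeffding, Bernstein, Chernoff, Pinsker and Donsker–Varadhan) can be found in [1].

## A Proof of Theorem 2.1

Write $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We first treat a single epoch.

**Lemma A.1.** *Let $J$ be uniform on $[n]^n$ and let $W$ be jointly distributed with $J$. Let $A_i$ indicate that $i$ does not occur in $J$. Set $q=(1-1/n)^n$ and $\varepsilon_i=\Pr(A_i=1\mid W)/q-1$. Then $\sum_i\mathbb E\varepsilon_i^2\le16\,I(W;J)$.*

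*Proof.* The occurrence counts $\nu_i$ of the indices are negatively associated [4]. In particular, $\mathbb E\prod_iF_i(\nu_i)\le\prod_i\mathbb EF_i(\nu_i)$ for nonnegative functions $F_i$ that are all nondecreasing or all nonincreasing. Together with Hoeffding's lemma, this gives

$$\ln\mathbb E\exp\Big(\sum_i\lambda_i(A_i-q)\Big)\le\|\lambda\|_2^2/8$$

whenever the entries of $\lambda$ are all nonnegative or all nonpositive.

Fix a value $w$ of $W$. Let $e_i=\mathbb E[A_i\mid W=w]-q$, and let $\kappa(w)$ be the KL divergence of the conditional law of $J$ from the uniform law. The Donsker–Varadhan inequality gives $\langle\lambda,e\rangle\le\kappa(w)+\|\lambda\|_2^2/8$ for such $\lambda$.

Write $e=e_+-e_-$ in positive and negative parts. The choices $\lambda=4e_+$ and $\lambda=-4e_-$ give $\|e_\pm\|_2^2\le\kappa(w)/2$, so $\|e\|_2^2\le\kappa(w)$. Average over $w$ and use $q\ge1/4$. ∎

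The next lemma combines the epochs. It uses a form of the approximate subadditivity of the Hellinger distance [7], which we prove directly.

**Lemma A.2.** *Fix the training set and the seed. Let $\mu$ be the law of $(W_1,\dots,W_T)$, and let $\mu_i$ be its law when all indices are drawn uniformly from $[n]\setminus\{i\}$. Then*

$$\sum_{i=1}^nh^2(\mu,\mu_i)\le64\sum_{t=1}^TI(W_t;J_t\mid W_{t-1}).$$

*Proof.* Given $W_{t-1}$, the vector $J_t$ is uniform. Let $\varepsilon_{t,i}$ be the variable of Lemma A.1 for $(W_t,J_t)$, conditionally on $W_{t-1}$. By Bayes' rule, the $t$-th transition of $\mu_i$ has density $1+\varepsilon_{t,i}$ with respect to that of $\mu$. Hence $d\mu_i/d\mu=Q_T$, where $Q_t=\prod_{t'\le t}(1+\varepsilon_{t',i})$ and $Q_0=1$. Under $\mu$, the variable $\varepsilon_{t,i}$ has mean zero given $W_1,\dots,W_{t-1}$.

Let $F(x)=4/(1+x)$. For $x\ge0$ and $\varepsilon\ge-1$,

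$$F(x+x\varepsilon)-F(x)-F'(x)x\varepsilon=\frac{4x^2\varepsilon^2}{(1+x)^2(1+x+x\varepsilon)}\le4\varepsilon^2 .$$

Taking expectations under $\mu$, we obtain

$$h^2(\mu,\mu_i)\le\mathbb E\frac{(Q_T-1)^2}{Q_T+1}=\mathbb EF(Q_T)-F(1)\le4\sum_t\mathbb E\varepsilon_{t,i}^2 .$$

Here the first step holds because $(\sqrt x+1)^2\ge x+1$, and the second because $\mathbb EQ_T=1$. The last step telescopes the preceding display with $x=Q_{t-1}$. Sum over $i$ and apply Lemma A.1. ∎

*Proof of Theorem 2.1.* Condition on $Z_n$, $R$ and the test example $(X,Y)$. Let $\mu$ be the law of the states, and let $\mu^{(i)}$ be their law when $(X,Y)$ replaces the $i$-th training example.

The law $\mu_i$ is the same for the two training sets. Moreover, $h(\mu,\mu_i)$ and $h(\mu^{(i)},\mu_i)$ are identically distributed. With $h_i=h(\mu,\mu^{(i)})$, the triangle inequality and Lemma A.2 give

$$\eta:=\frac1n\sum_i\mathbb Eh_i^2\le\frac4n\sum_i\mathbb Eh^2(\mu,\mu_i)\le\frac{256\,\mathcal K_P}{n}.\tag{5}$$

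Let $\ell=\phi(f(\Theta,X),Y)$, viewed as a function of the states. Exchanging $(X,Y)$ with $(X_i,Y_i)$ shows that

$$g_P=\frac1n\sum_i\mathbb E\Big[\int\ell\,d\mu-\int\ell\,d\mu^{(i)}\Big].$$

Let $p,p'$ be densities of $\mu,\mu^{(i)}$ with respect to a common measure, and let $\sigma^2=\mathrm{Var}_\mu(\ell)$. Multiply the identity

$$p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$$

by $\ell-\int\ell\,d\mu\in[-1,1]$ and integrate. The Cauchy–Schwarz inequality gives

$$\Big|\int\ell\,d\mu-\int\ell\,d\mu^{(i)}\Big|\le2\sigma h_i+h_i^2 .$$

Only the variance under $\mu$ appears, and under $\mu$ the example $(X,Y)$ is unseen. Therefore

$$\mathbb E\sigma^2\le\tfrac12\,\mathbb E\big(\phi(f(\Theta,X),Y)-\phi(f(\Theta',X),Y)\big)^2\le\tfrac{\gamma^2}8\,\mathbb E\|f(\Theta,X)-f(\Theta',X)\|_1^2\le\tfrac{\gamma^2}4\,\mathcal C_P .$$

These three steps use, in order, the law of total variance to remove the conditioning on $R$, the Lipschitz condition, and Pinsker's inequality.

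A further application of Cauchy–Schwarz yields $|g_P|\le\gamma\sqrt{\mathcal C_P\eta}+\eta$. The first claim now follows from (5), and the second from $\mathcal K_P\le TM\ln2$. ∎

## B Proof of Proposition 3.1

**Part (a)** Let $X$ be uniform on $[d]$. Set $m=n/d\ge1$, $\tau=\min\{T,\lceil1/\delta\rceil\}$ and $\alpha=\min\{1,\sqrt{\delta T}\}$, so that $\alpha^2\le\delta\tau$. Keep one counter per cell for $\tau$ epochs. Each counter fits in $\Lambda+3$ bits because $\tau n\le2^{\Lambda+1}$. With $\hat s_x$ denoting the counter divided by $\tau$, output

$$a(\Theta,x)=\frac\alpha2\,\mathrm{clip}\Big(\frac{\hat s_x}{7\sqrt m}\Big),$$

where clip is the projection onto $[-1,1]$.

If cell $x$ holds $n_x$ examples, then $\mathrm{Var}(\hat s_x\mid Z_n)\le n_x/\tau$. Since $\mathbb En_x=m$, (3) gives

$$\mathcal C_P\le\frac43\cdot\frac{\alpha^2}4\cdot\frac{2}{49\tau}\le\delta .$$

For the gap, let $\nu_i$ be the number of draws of index $i$, and let $\omega_i=\nu_i/(7\tau\sqrt m)$. Then

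$$a(\Theta,X_1)=\frac\alpha2\,\mathrm{clip}(\omega_1Y_1+U),\qquad U=\sum_{i\ne1:\,X_i=X_1}\omega_iY_i .$$

Given $\nu_1$, every other $\nu_i$ is binomial with mean at most $2\tau$, so its second moment is at most $6\tau^2$. Thus $\mathbb E[U^2\mid\nu_1]\le6/49$, and $\Pr(|U|\le\frac12\mid\nu_1)\ge\frac12$.

The average of $Y_1\,\mathrm{clip}(\omega_1Y_1+U)$ over $Y_1$ is always nonnegative. When $|U|\le\frac12$, it is at least $\min\{\omega_1,\frac12\}\ge\omega_1-\omega_1^2/2$. We also have $\mathbb E\omega_1=1/(7\sqrt m)$ and $\mathbb E\omega_1^2\le2/(49m)$. By symmetry,

$$g_P=\tfrac12\,\mathbb E[Y_1a(\Theta,X_1)]\ge\frac\alpha8\cdot\frac6{49\sqrt m}\ge\frac{\alpha}{66}\sqrt{\frac dn}.$$

**Part (b)** Let $X$ be uniform on $2^{\Lambda+1}$ cells, and store the first $d\le n/2$ draws. On a stored cell, output $a=y/2$, where $y$ is its first stored label. Elsewhere, output $a=0$. Two runs differ on at most $2d$ cells, so $\mathcal C_P\le\frac43\cdot2d/2^{\Lambda+1}\le\delta$.

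Averaging (3) over the labels shows that $4ng_P$ is the expected number of distinct stored cells. Two draws fall in the same cell with probability at most $2/n$. Hence $4ng_P\ge d-\binom d2\frac2n\ge d/2$. ∎

## C Proof of Theorem 3.2

Until the final step, the offsets are independent and uniform. We use one elementary fact repeatedly. If $z$ is an integer and $\xi$ is uniform on $\{0,\dots,D-1\}$, then $\lfloor(z+\xi)/D\rfloor$ has mean $z/D$. It takes at most two adjacent values, so its variance is at most $1/4$.

The first lemma shows that the target model overfits.

**Lemma C.1.** *Let $g(\xi)$ be the expected gap of $\theta^*$ for given offsets $\xi$. Then $\mathbb E_\xi\, g(\xi)\ge g_0:=d\sqrt V/(16n)$.*

*Proof.* Fix a group $k$ with label sums $s$. Let $S=\sum_bs_b$ and $\hat S=2^L\Delta\,u_o(s)$. Define $U_{-1}=S$ and

$$U_i=2^i\Delta\sum_{v\text{ of height }i}u_v(s),$$

so that $U_L=\hat S$. Given $s$ and the offsets below height $i$, the difference $U_i-U_{i-1}$ is a sum of $4^{L-i}$ independent centered terms. Each has variance at most $4^i\Delta^2/4$. Hence

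$$\mathbb E(\hat S-S)^2\le(L+1)4^L\Delta^2/4\le V/64 .$$

The variable $S$ is a sum of independent symmetric variables in $\{0,\pm1\}$ with total variance $V\ge1$. Thus $\mathbb ES^4\le V+3V^2\le4V^2$, and Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt V}2.\tag{6}$$

Since $\theta_k^*=\mathrm{sign}(\hat S)$, we have $\theta^*_kS\ge|S|-2|\hat S-S|$. It follows that $\mathbb E[\theta_k^*S]\ge\sqrt V/4$. By (3), each group contributes at least $\sqrt V/(16n)$ to the gap. ∎

The second lemma shows that few leaves remain undecided. Fix an integer vector $s$ and a height $j\in\{0,\dots,L\}$. Define the *width* of a node $v$ by

$$w_v=u_v(s+2r_j\mathbf 1)-u_v(s-2r_j\mathbf 1).$$

This is a nonnegative integer, because $u_v$ is monotone. Let $N_v$ count the leaves $b$ under $v$ such that every node on the path from $b$ to $v$, including both ends, has positive width.

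**Lemma C.2.** *For every $s$, every node $v$ of height $j$ and every $k\ge1$, we have $\Pr_\xi(N_v\ge k)\le2^{-k}$.*

*Proof.* For $i\le j$, let $p_i$ be the maximum of $\mathbb E[w_v2^{N_v}]$ over the nodes of height $i$.

At a leaf, $4r_j<\Delta$ implies $N_b=w_b\in\{0,1\}$. Also $\mathbb Ew_b=4r_j/\Delta\le2^{-j-5}$. Thus $p_0\le2^{-j-4}$.

At an internal node $v$ with children $v_1,\dots,v_4$, we have

$$w_v2^{N_v}=w_v\prod_{l=1}^42^{N_{v_l}} .$$

Indeed, both sides vanish if $w_v=0$, and otherwise $N_v=\sum_lN_{v_l}$. Averaging over $\xi_v$ replaces $w_v$ on the right by $\frac12\sum_lw_{v_l}$.

The four subtrees have independent offsets. In addition, $2^{N_{v_l}}\le1+w_{v_l}2^{N_{v_l}}$, since $N_{v_l}=0$ whenever $w_{v_l}=0$. Consequently,

$$p_{i+1}\le2p_i(1+p_i)^3 .$$

We claim that $p_i\le2^{i-j-3}$ for all $i\le j$. If this holds below $i$, then $\sum_{l<i}p_l\le1/8$, and so

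$$p_i\le2^ip_0\,e^{3/8}\le2^{i-j-3}.$$

This proves the claim, and in particular $p_j\le1/8$. Finally, $N_v\ge k$ implies $w_v2^{N_v}\ge2^k$, so Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2.*

**Epochs** There are $4^{L-j}$ calls at height $j$. The total number of epochs is at most $\sum_{j=0}^L4^{L-j}\tau_j\le2^{25}\Lambda^34^L$.

**Memory** After Step 3, every remaining internal node has a remaining leaf under it, since otherwise its two values would agree. By Step 4, a returned residual therefore has at most $5\Lambda(L+1)$ remaining nodes, each with at most four integer children.

At most four returned residuals per height are held at once in each group. Counters are at most $n\tau_L\le n^3$ in absolute value, and node values are at most $2^Ln$ in absolute value. Each counter, value or node name thus takes $O(\Lambda)$ bits. The total is $O(\Lambda^4d)$ bits on every run.

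**Failure events** The windows of epochs used in Step 2 are fixed in advance. We can therefore define $\hat s_b$ for every cell and every height, whether or not the procedure keeps that counter. Consider three kinds of events.

1. *A cell holds more than $2m$ examples.* By the Chernoff bound, this has probability at most $e^{-m/3}\le2^{-5\Lambda}$.

2. *A cell with at most $2m$ examples has $|\hat s_b-s_b|>r_j$ at height $j$.* Let $x=2^{L-j-1}$, so that $x\le r_j+\frac12$ and $x\le m$. The event requires the counter to deviate from its conditional mean $\tau_js_b$ by at least $\tau_jx$. Given $Z_n$, the counter is a sum of independent variables in $\{0,\pm1\}$ with total variance at most $2m\tau_j$. Bernstein's inequality bounds the probability by
$$2\exp\Big(-\frac{\tau_jx^2}{6m}\Big)=2e^{-16\Lambda/3}\le2^{-5\Lambda}.$$

3. *In a given group, a given node $v$ has $N_v\ge5\Lambda$.* Here $N_v$ is defined from the label sums of the group, with $j$ equal to the height of $v$. By Lemma C.2, this has probability at most $2^{-5\Lambda}$.

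There are at most $n$ events of each kind. The probability that any of them occurs is at most $3n\,2^{-5\Lambda}\le\delta/n$.

**Correctness** Suppose that no failure event occurs. We show by induction over the calls that every integer substituted for a node $v'$ equals $u_{v'}(s)$.

Consider a call at a node $v$ of height $j$. Every remaining leaf satisfies

$$s_b-2r_j\le\hat s_b-r_j\le s_b\le\hat s_b+r_j\le s_b+2r_j .$$

Let $u^-_{v'}$ and $u^+_{v'}$ be the two values computed at a node $v'$ in Step 3. Monotonicity and the correctness of the earlier substitutions give

$$u_{v'}(s-2r_j\mathbf 1)\le u^-_{v'}\le u_{v'}(s)\le u^+_{v'}\le u_{v'}(s+2r_j\mathbf 1).$$

If the two values agree, they equal $u_{v'}(s)$. If they differ, then $w_{v'}>0$. Every surviving leaf is therefore counted by $N_v<5\Lambda$, and Step 4 does not stop training. This completes the induction, and the output is $\theta^*$.

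**Fixing the offsets** Let $\beta(\xi)=\Pr(\Theta\ne\theta^*\mid\xi)$, where the probability is over the data and the draws. We have shown that $\mathbb E_\xi\beta(\xi)\le\delta/n$. Since $g_0=32\sqrt\Lambda\,4^Ld/n\ge2/n$, Lemma C.1 gives

$$\mathbb E_\xi\big[g(\xi)-\beta(\xi)/\delta\big]\ge g_0-1/n\ge g_0/2 .$$

Fix offsets for which $g(\xi)-\beta(\xi)/\delta\ge g_0/2$.

The gap of any model on any training set lies in $[-\frac14,\frac14]$. It follows that $\beta(\xi)\le\delta/4$ and

$$g_P\ge g(\xi)-\beta(\xi)/2\ge g_0/2=\frac{16\sqrt\Lambda\;4^Ld}{n}.$$

Two runs on the same training set differ only if at least one of them misses $\theta^*$. By (3), $\mathcal C_P\le\frac43\cdot2\beta(\xi)\le\delta$. ∎

## D Proof of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* The upper bound combines (2) with $g_P\le\sqrt{M/n}$. For the lower bound, let $\gtrsim$ hide absolute constants. Choose $c_1\ge2^{18}$ so that the memory in Theorem 3.2 is at most $c_1\Lambda^4d$. Proposition 3.1(a) gives

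$$G\gtrsim\Lambda^{-1/2}\min\Big\{\sqrt{M/n},\ \sqrt{\delta TM/n}\Big\}.\tag{7}$$

If $T<2^{25}\Lambda^3$, then Proposition 3.1(b) gives $G\gtrsim M/(\Lambda n)\gtrsim\Lambda^{-4}TM/n$.

Otherwise, let $d=\lfloor M/(c_1\Lambda^4)\rfloor\ge1$, and let $L$ be the largest integer with

$$4^L\le\min\Big\{\frac{T}{2^{25}\Lambda^3},\ \sqrt{\frac{n}{2^{18}\Lambda d}}\Big\}.$$

Both entries of the minimum are at least 1, so $L\ge0$. Theorem 3.2 then supplies a $(T,M)$-procedure with $\mathcal C_P\le\delta$ and

$$g_P\gtrsim\min\Big\{\Lambda^{-13/2}\,\frac{TM}n,\ \Lambda^{-2}\sqrt{\frac Mn}\Big\}.\tag{8}$$

In either case, $G\gtrsim\Lambda^{-7}\min\{\sqrt{M/n},TM/n\}$. Combine this with (7), using $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for $x,y,z\ge0$. ∎

*Proof of Corollary 2.3.* In part (a), the second term of (2) is at most $\frac\rho2\sqrt{M/n}$. Hence $14\sqrt{\mathcal C_PT}\ge\rho/2$, which is the claim. Part (b) follows from (8) with $c_3=2^{25}$. ∎
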